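# A Short Proof of the Iteration Bound for a Trigonometric Kernel Interior Point Algorithm in Convex Quadratic Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peyghami and Fathi Hafshejani analyzed a primal-dual Interior Point Method (IPM) for convex quadratic semidefinite optimization, built on a trigonometric kernel function with a parameter $p\ge 1$. From a strictly feasible point in the prescribed neighborhood of the central path, with initial barrier parameter $1$ and the default step size, its large-update version needs $O\big(pn^{\frac{2p+1}{4p}}\log\frac n\epsilon\big)$ iterations. We give a short, self-contained proof of this theorem with explicit constants. The matrix arithmetic-geometric mean inequality and a trace identity reduce the analysis of a step to two scalar estimates. The proof uses neither exponential convexity, nor majorization, nor differentiation of functions of a matrix.

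**Keywords:** Convex quadratic semidefinite optimization, Interior point methods, Kernel function, Matrix arithmetic-geometric mean inequality.

**Mathematics subject classification:** 90C22, 90C51.

## 1. Introduction

We study the Convex Quadratic Semidefinite Optimization (CQSDO) problem

$$(P)\qquad \min\Big\{C\bullet X+\tfrac12X\bullet\Omega(X)\ :\ A_i\bullet X=b_i,\ \ i=1,\dots,m,\ \ X\succeq\mathbf 0\Big\}$$

and its dual

$$(D)\qquad \max\Big\{b^Ty-\tfrac12X\bullet\Omega(X)\ :\ \sum_{i=1}^my_iA_i-\Omega(X)+S=C,\ \ S\succeq\mathbf 0\Big\}.$$

Here $b\in\mathbb R^m$, the $n\times n$ matrices $C,A_1,\dots,A_m$ are symmetric, and the $A_i$ are linearly independent. The map $\Omega$ is any self-adjoint positive semidefinite linear operator on symmetric matrices. A triple $(X,y,S)$ is *strictly feasible* if it satisfies the equations of both problems and $X,S\succ\mathbf 0$.

Peng, Roos and Terlaky [10] obtained the bound $O(\sqrt n\log n\log\frac n\epsilon)$ for large-update IPMs by using self-regular kernel functions in place of the logarithmic one. Bai, El Ghami and Roos [3] gave a simpler scheme of analysis for linear optimization. El Ghami, Bai and Roos [6] carried it over to semidefinite optimization, and Wang and Bai [13] and Wang and Zhu [14] treated CQSDO. Trigonometric kernels were introduced by El Ghami et al. [7]. Peyghami and Fathi Hafshejani [11] then proposed the trigonometric kernel (3.1) below and proved the large-update bound $O\big(pn^{\frac{2p+1}{4p}}\log\frac n\epsilon\big)$ for CQSDO.

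The main task in these analyses is to show that a step of suitable length $\alpha$ lowers the proximity function $\Psi$ by at least $\alpha\delta^2$, where $2\delta$ is the norm of its gradient. The simplest proof known to us in the semidefinite setting is the one used in [6, 11, 14], and more recently in [1]. It has four parts:

1. The kernel $\psi$ is shown to be exponentially convex, that is, $t\psi''(t)+\psi'(t)\ge0$; see [11, Lemmas 3.1 and 3.2].
2. A matrix inequality based on majorization of singular values then bounds the new value of $\Psi$ by the mean of a primal and a dual term; see [11, Theorem 3.1].
3. The second derivative of this mean is estimated along matrix directions that need not commute with the current point; see [11, Lemma 5.1].
4. The resulting differential inequality is integrated; see [11, Lemmas 5.2–5.5].

In [11], the last three parts are quoted from earlier work.

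In this paper, Lemmas 2.1 and 5.1 replace all four parts and are proved in full. The idea is to average the new primal and dual points *before* applying $\Psi$. After scaling, their average is $V-\frac\alpha2\psi'(V)$, where $V$ is the current scaled point, so its eigenvalues are explicit. Each eigenvalue of the next scaled point is at most the corresponding eigenvalue of this average. The sum of the gaps between their squares is known exactly. Only one-variable calculus is needed after that.

The eigenvalue comparison is the inequality of Bhatia and Kittaneh [4], whose short proof we include. Working with the sum and the difference of the scaled directions is familiar from the analysis of full-step methods [5, 12]. The default step size and the estimate $\alpha\delta^2$ go back to [3]. The elementary bounds of Section 3 and the counting in Section 6 follow [3, 10, 11]. Our contribution is the proof of Lemma 5.1; we know of no earlier use of [4] for this purpose.

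Section 2 contains the matrix inequality, and Section 3 the required facts about the kernel. Section 4 describes the algorithm. We estimate the decrease in one step in Section 5, prove the iteration bound in Section 6, and conclude in Section 7.

We write $S^n$ for the real symmetric $n\times n$ matrices, $S^n_{++}$ for the positive definite ones, $\succeq$ for the Löwner order and $E$ for the identity. The inner product is $A\bullet B=Tr(A^TB)$, and $\|\cdot\|$ is the Frobenius norm. The eigenvalues of $A\in S^n$ are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$.

## 2. Preliminaries

For $V=U^T\mathrm{diag}(\lambda_i(V))U\in S^n_{++}$ with $U$ orthogonal, and $f:(0,\infty)\to\mathbb R$, put $f(V)=U^T\mathrm{diag}(f(\lambda_i(V)))U$. Besides the spectral theorem, we use two textbook facts [8]:

- If $A\preceq B$, then $\lambda_i(A)\le\lambda_i(B)$ for all $i$.
- For a square matrix $Z$, the matrices $Z^TZ$ and $ZZ^T$ have the same eigenvalues.

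Part (i) of the next lemma is the Bhatia–Kittaneh inequality [4].

**Lemma 2.1.** *Let $V_1,V_2\in S^n_{++}$, $M=\frac12(V_1+V_2)$ and $W=\big(V_1^{1/2}V_2V_1^{1/2}\big)^{1/2}$. Then:*

i) $\lambda_i(W)\le\lambda_i(M)$ *for* $i=1,\dots,n$;

ii) $\sum_{i=1}^n\big(\lambda_i(M)^2-\lambda_i(W)^2\big)=\frac14\|V_1-V_2\|^2$.

*Proof.* The matrices $F=V_1^{1/2}$ and $G=V_1^{-1/2}W$ satisfy $FF^T=V_1$, $GG^T=V_2$ and $F^TG=G^TF=W$. With $Z=\frac12(F+G)$ and $Y=\frac12(F-G)$, this gives

$$W=Z^TZ-Y^TY\preceq Z^TZ,\qquad ZZ^T\preceq ZZ^T+YY^T=M.$$

Hence $\lambda_i(W)\le\lambda_i(Z^TZ)=\lambda_i(ZZ^T)\le\lambda_i(M)$. The sum in (ii) equals

$$Tr(M^2)-Tr(W^2)=\tfrac14\|V_1+V_2\|^2-V_1\bullet V_2=\tfrac14\|V_1-V_2\|^2.\qquad\square$$

## 3. The Kernel Function and Its Properties

Fix a real number $p\ge1$. The kernel function of [11] is defined for $t>0$ by

$$\psi(t)=\frac{t^2-1}2-\int_1^t\varphi(x)\,dx,\qquad \varphi(t)=\frac{4\,T(t)^{2p}}{(1+t)^2},\qquad T(t)=\tan\frac{\pi}{2+2t}.\tag{3.1}$$

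Its derivatives are $\psi'(t)=t-\varphi(t)$ and

$$\psi''(t)=1+\frac{8\,T(t)^{2p}}{(1+t)^3}+\frac{4p\pi\big(T(t)^{2p-1}+T(t)^{2p+1}\big)}{(1+t)^4}.\tag{3.2}$$

The function $T$ is positive and decreasing, with $T(1)=1$ and $T(t)\to\infty$ as $t\to0$. By inspection, therefore,

$$\psi(1)=\psi'(1)=0,\qquad \lim_{t\to0}\psi'(t)=-\infty,\qquad \psi''>1,\qquad \psi''\text{ is decreasing}.\tag{3.3}$$

In particular, for each $z\ge0$ there is a unique $\rho(z)\in(0,1]$ with $\psi'(\rho(z))=-2z$. For $V\in S^n_{++}$, define

$$\Psi(V)=\sum_{i=1}^n\psi(\lambda_i(V)),\qquad \delta(V)=\tfrac12\|\psi'(V)\|.$$

**Lemma 3.1.** *For $V\in S^n_{++}$ and $\beta\ge1$, we have:*

i) $0\le\Psi(V)\le2\delta(V)^2$;

ii) $\|V\|\le\sqrt n+\sqrt{2\Psi(V)}$;

iii) $\Psi(\beta V)\le\Psi(V)+\frac12(\beta^2-1)\|V\|^2$.

*Proof.* Since $\psi''>1$, Taylor's theorem at $1$ and at $t$ gives

$$\psi(t)\ge\tfrac12(t-1)^2,\qquad 0\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

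Summing over the eigenvalues of $V$ yields (i). It also yields $\|V-E\|^2\le2\Psi(V)$, which implies (ii). For (iii), integrate $\psi'(x)\le x$ over $[\lambda_i(V),\beta\lambda_i(V)]$ and sum over $i$. $\square$

**Lemma 3.2.** *If $\delta\ge\frac12$, then $\psi''(\rho(2\delta))\le140\,p\,\delta^{\frac{2p+1}{2p}}$.*

*Proof.* Put $r=\rho(2\delta)\le1$ and $T=T(r)\ge1$. Then

$$1\le T^{2p}\le\varphi(r)=r+4\delta\le6\delta,$$

so $T\le\sqrt6\,\delta^{\frac1{2p}}$. By (3.2),

$$\psi''(r)\le1+\varphi(r)(2+2p\pi T)\le6\delta\,(3+2\pi)\,pT\le140\,p\,\delta^{\frac{2p+1}{2p}}.\qquad\square$$

## 4. The Primal-dual IPM for CQSDO

Let $(X,y,S)$ be strictly feasible and let $\mu>0$. The Nesterov–Todd matrix [9]

$$P=X^{1/2}\big(X^{1/2}SX^{1/2}\big)^{-1/2}X^{1/2}$$

satisfies $PSP=X$. With $D=P^{1/2}$, we may thus define

$$V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD\in S^n_{++}.\tag{4.1}$$

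Since $V^2=D^{-1}(XS/\mu)D$, the eigenvalues of $V$ are the square roots of those of $XS/\mu$.

The search direction $(\Delta X,\Delta y,\Delta S)\in S^n\times\mathbb R^m\times S^n$ solves

$$\begin{aligned}A_i\bullet\Delta X&=0,\qquad i=1,\dots,m,\\ \sum_{i=1}^m\Delta y_iA_i-\Omega(\Delta X)+\Delta S&=\mathbf 0,\\ D_X+D_S&=-\psi'(V),\end{aligned}\tag{4.2}$$

where $D_X=\frac1{\sqrt\mu}D^{-1}\Delta XD^{-1}$ and $D_S=\frac1{\sqrt\mu}D\Delta SD$. The first two lines ensure that a step preserves the equations of (P) and (D). They also give

$$\mu\,D_X\bullet D_S=\Delta X\bullet\Delta S=\Delta X\bullet\Omega(\Delta X)\ge0.$$

Consequently,

$$\max\big\{\|D_X\|,\ \|D_S\|,\ \|D_X-D_S\|\big\}\le\|D_X+D_S\|=2\delta(V).\tag{4.3}$$

If the right-hand side of (4.2) is replaced by zero, the same argument forces $D_X=D_S=\mathbf 0$, and then $\Delta y=0$ by the independence of the $A_i$. The square linear system (4.2) therefore has a unique solution.

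In the following algorithm of [11], $V$ always denotes the matrix (4.1) for the current $X$, $S$ and $\mu$.

> **Algorithm 1: Primal-dual IPM for CQSDO**
>
> **Input:** $\tau\ge1$, $\epsilon>0$, $\theta\in(0,1)$, and a strictly feasible $(X^0,y^0,S^0)$ and $\mu^0>0$ for which $\Psi(V)\le\tau$.
>
> $(X,y,S):=(X^0,y^0,S^0)$; $\mu:=\mu^0$
> **while** $n\mu>\epsilon$ **do** (outer iteration)
> $\qquad\mu:=(1-\theta)\mu$
> $\qquad$**while** $\Psi(V)>\tau$ **do** (inner iteration)
> $\qquad\qquad$solve (4.2) and choose a step size $\alpha$
> $\qquad\qquad(X,y,S):=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$
> $\qquad$**end**
> **end**

## 5. The Step Size and the Decrease of the Proximity

Consider one inner iteration. Write $\delta=\delta(V)$, which is positive by Lemma 3.1(i), and put $r=\rho(2\delta)$ and $s=\rho(\delta)$, so that $0<r<s$. As in [3, 11], let

$$\tilde\alpha=\frac1{\psi''(r)},\qquad\bar\alpha=\frac{s-r}{2\delta}.\tag{5.1}$$

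The number $\tilde\alpha$ is the *default step size*. Since $2\delta=\psi'(s)-\psi'(r)$, the mean value theorem gives $\bar\alpha=1/\psi''(\xi)$ for some $\xi\in(r,s)$. As $\psi''$ is decreasing and $r>0$, we obtain

$$\tilde\alpha\le\bar\alpha\le\frac1{\psi''(s)},\qquad2\bar\alpha\delta<s.\tag{5.2}$$

**Lemma 5.1.** *Let $0<\alpha\le\bar\alpha$. Then $X_+=X+\alpha\Delta X$ and $S_+=S+\alpha\Delta S$ are positive definite, and the matrix $V_+$ associated with $(X_+,S_+,\mu)$ by (4.1) satisfies*

$$\Psi(V_+)\le\Psi(V)-\alpha\delta^2.$$

*Proof.* By (3.3) and (5.2),

$$-\psi'(t)\le2\delta\quad\text{and}\quad\psi''(t)\le\frac1\alpha\qquad\text{for all }t\ge s.\tag{5.3}$$

We first show that all the eigenvalues involved lie in $[s,\infty)$.

Let $v_i=\lambda_i(V)$. Since $\psi'(v_i)\ge-\|\psi'(V)\|=\psi'(s)$, we have $v_i\ge s$. By (4.3) and $2\alpha\delta<s$, the matrices

$$V_1=V+\alpha D_X,\qquad V_2=V+\alpha D_S$$

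are positive definite. Hence so are $X_+=\sqrt\mu\,DV_1D$ and $S_+=\sqrt\mu\,D^{-1}V_2D^{-1}$.

Take $M$ and $W$ as in Lemma 2.1. By (4.2), $M=g(V)$ with $g(t)=t-\frac\alpha2\psi'(t)$. This function is increasing on $[s,\infty)$ by (5.3), so

$$u_i:=\lambda_i(M)=v_i-\tfrac\alpha2\psi'(v_i)\ge g(s)=s+\alpha\delta.$$

The matrix $X_+S_+/\mu=DV_1V_2D^{-1}$ is similar to $W^2$, so $w_i:=\lambda_i(V_+)=\lambda_i(W)$. Lemma 2.1 and (4.3) now give

$$w_i\le u_i,\qquad\sum_{i=1}^n(u_i^2-w_i^2)=\frac{\alpha^2}4\|D_X-D_S\|^2\le\alpha^2\delta^2.\tag{5.4}$$

All terms of this sum are nonnegative. Thus $w_i^2\ge(s+\alpha\delta)^2-\alpha^2\delta^2\ge s^2$, and $w_i\ge s$ as well.

We can therefore use (5.3) in passing from $v_i$ to $u_i$, and from $u_i$ to $w_i$. Taylor's theorem gives

$$\psi(u_i)-\psi(v_i)\le\psi'(v_i)(u_i-v_i)+\frac{(u_i-v_i)^2}{2\alpha}=-\frac{3\alpha}8\psi'(v_i)^2,$$

and $s\le w_i\le u_i$ gives

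$$\psi(w_i)-\psi(u_i)\le2\delta(u_i-w_i)\le\frac\delta s(u_i^2-w_i^2).$$

Add these two inequalities and sum over $i$. Using $\sum_i\psi'(v_i)^2=4\delta^2$, (5.4) and $2\alpha\delta<s$, we get

$$\Psi(V_+)-\Psi(V)\le-\frac32\alpha\delta^2+\frac{\alpha\delta}s\,\alpha\delta^2\le-\alpha\delta^2.\qquad\square$$

During an inner iteration we have $\Psi(V)>\tau\ge1$, so $\delta\ge\sqrt{\Psi(V)/2}>\frac12$ by Lemma 3.1(i). For the default step size, Lemmas 5.1 and 3.2 then yield

$$\Psi(V)-\Psi(V_+)\ge\tilde\alpha\delta^2\ge\frac{\delta^{\frac{2p-1}{2p}}}{140\,p}\ge\frac{\Psi(V)^{\frac{2p-1}{4p}}}{200\,p},\tag{5.5}$$

where the last inequality uses $140\sqrt2<200$.

## 6. Iteration Complexity

It remains to count the iterations.

**Theorem 6.1.** *Let $p\ge1$, $\tau\ge1$ and $0<\theta<1$. Run Algorithm 1 with the kernel (3.1) and the default step size, from a strictly feasible point with $\Psi(V)\le\tau$ at $\mu=\mu^0$, and with $0<\epsilon<n\mu^0$. Then all iterates are strictly feasible, and the following hold.*

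i) *If $\Psi_0$ is the value of $\Psi(V)$ just after an update of $\mu$, the number $L$ of inner iterations in that outer iteration satisfies*

$$L\le\frac{800\,p^2}{2p+1}\,\Psi_0^{\frac{2p+1}{4p}}.\tag{6.1}$$

ii) *The total number of inner iterations is at most*

$$400\,p\left(\tau+\frac{\theta\,(\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}\right)^{\frac{2p+1}{4p}}\left\lceil\frac1\theta\log\frac{n\mu^0}\epsilon\right\rceil.\tag{6.2}$$

iii) *On termination, $n\mu\le\epsilon$ and the duality gap satisfies $X\bullet S\le\big(1+\sqrt{2\tau/n}\big)^2\epsilon$.*

*Proof.* Strict feasibility follows from (4.2) and Lemma 5.1.

Put $\gamma=\frac{2p+1}{4p}<1$, and let $\Psi_j$ be the value of $\Psi(V)$ after $j$ inner iterations of the given outer iteration. Whenever a further inner iteration is performed, the concavity of $t^\gamma$ and (5.5) give

$$\Psi_{j+1}^\gamma\le\Psi_j^\gamma-\gamma\,\Psi_j^{\gamma-1}(\Psi_j-\Psi_{j+1})\le\Psi_j^\gamma-\frac\gamma{200\,p}.$$

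Since $\Psi\ge0$, this can happen at most $200\,p\,\Psi_0^\gamma/\gamma$ times, which is (6.1).

Before each update of $\mu$ we have $\Psi(V)\le\tau$, and the update multiplies $V$ by $(1-\theta)^{-1/2}$. By parts (ii) and (iii) of Lemma 3.1,

$$\Psi_0\le\tau+\frac{\theta\,(\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}.$$

After $k$ updates, $\mu\le e^{-k\theta}\mu^0$. There are thus at most $\big\lceil\frac1\theta\log\frac{n\mu^0}\epsilon\big\rceil$ outer iterations. Together with (6.1) and $\frac{800p^2}{2p+1}\le400p$, this proves (6.2).

On termination, $n\mu\le\epsilon$ and $\Psi(V)\le\tau$. Hence $X\bullet S=\mu\|V\|^2\le\frac\epsilon n(\sqrt n+\sqrt{2\tau})^2$ by Lemma 3.1(ii). $\square$

Inequality (6.1) gives Theorem 6.1 of [11], with the value $\kappa=\frac1{200}$ for the constant left unspecified there.

For the large-update method, $\theta$ is a fixed constant and $1\le\tau=O(n)$. With the normalization $\mu^0=1$, which is implicit in [11], the bound (6.2) becomes

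$$O\Big(p\,n^{\frac{2p+1}{4p}}\log\frac n\epsilon\Big),$$

and the implied constant does not depend on $p$. This is the bound (6.8) of [11]. For $p=\max\{1,\log n\}$ we have $n^{\frac1{4p}}\le e^{1/4}$, so the number of iterations is

$$O\Big(\sqrt n\,\log n\,\log\frac n\epsilon\Big).$$

## 7. Conclusion

We have proved the iteration bound of [11] for the same algorithm, the same step size and every $p\ge1$, using only textbook linear algebra and one-variable calculus. The failure of $D_X$ and $D_S$ to commute with $V$ is handled entirely by Lemma 2.1, and the special form of $\Omega$ assumed in [11] is not needed.

The proof of Lemma 5.1 also shows that the decrease $\alpha\delta^2$ does not depend on exponential convexity. It applies unchanged to any $\psi\in C^2(0,\infty)$ such that $\psi''$ is positive and nonincreasing, $\psi'(1)=0$, and $\psi'(t)\to-\infty$ as $t\to0$. One example is $\psi(t)=\frac{t^2-1}2+2(1-\sqrt t)$, for which $t\psi''(t)+\psi'(t)=2t-\frac1{2\sqrt t}$ is negative near zero. A kernel that fails to be exponentially convex near zero was treated earlier in [2], by keeping the iterates in the range where that property holds.
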